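# Steady States Can Lose a Linear Factor on Horizontal Queueing Networks with Metered Exits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stackelberg routing with horizontal queues is formulated on the steady states of the Lighthill–Whitham–Richards (LWR) traffic model. We determine how much this restriction can lose. We consider acyclic networks with one origin, one destination, constant demand and triangular flux functions, in which link exits may be metered.

On parallel links, a time-dependent equilibrium carries at most twice the largest demand that admits a static Nash equilibrium. On a general network with $N$ links the factor is at most $N$, and this order is attained. We construct a ladder with $5K-2$ links and maximum flow $K$ on which every steady selfish flow has value at most $2+\varepsilon$. Under time-periodic metering, the same ladder has an equilibrium of demand $K-\varepsilon$ in which all drivers have the same travel time. On series-parallel networks the factor can be $\Omega(\sqrt N)$.

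Consequently, for every compliant fraction $\beta<1$, every static Stackelberg strategy can be arbitrarily more expensive than a periodically metered equilibrium with no compliant drivers.

## 1 Introduction

Krichene, Reilly, Amin and Bayen [1] derive a two-valued latency function from the steady states of the LWR model. On parallel links they find the largest demand that admits a Nash equilibrium, and they prove that the Non-Compliant First strategy is an optimal Stackelberg strategy. Both results compare steady states with one another. When demand is constant, one might expect that little is gained by letting the flows vary in time. We show that this depends sharply on the network.

### 1.1 Steady and periodic equilibria

Selfish drivers use a slow route only if the faster routes are delayed. A horizontal queue has finite storage, so a link with a long delay carries little flow. This is why an equilibrium may fail to use the capacity of the network.

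A congested link in [1] discharges below its capacity, so its exit is restricted at a constant rate. We allow such restrictions to vary in time, as they do at a fixed-time signal. A link can then be slow and almost empty during part of a cycle, and fast and heavily used during another part. Drivers still choose their own routes, and no tolls are charged.

### 1.2 Main results

All results concern the model of Section 3.

- **Parallel links.** A dynamic equilibrium of demand $r$ implies a static Nash equilibrium of demand $r/2$. If its travel time is constant, it implies one of demand $r$ with no larger latency (Theorem 1).
- **General networks.** The worst ratio between the demands sustainable by dynamic and by static equilibria is $\Theta(N)$ (Theorems 2 and 3). The lower bound is the main result. It holds with constant travel time, and with the same free-flow speed and wave speed on every road.
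- **Series-parallel networks.** The ratio can be $\Omega(\sqrt N)$ (Theorem 4).
- **Stackelberg routing.** With $O(1/(1-\beta))$ links, every static Stackelberg strategy can be arbitrarily far from the social optimum, while a periodic equilibrium is arbitrarily close to it (Theorem 5).

The periodic equilibria rely on metering. We do not claim that they arise under a fixed junction rule, that they are stable, or that the factor 2 on parallel links is best possible.

## 2 Related Work

The model of [1] has been extended to compliance thresholds [2] and mixed autonomy [3], in both cases on parallel links in steady state. Toso, Frasca and Kibangou [4] show that supply and demand constraints can produce equilibria that transfer only part of the demand.

Smith et al. [5] prove that steady equilibria with spatial queues exist for every feasible demand if storage is large or prices are used. Smith, Viti, Huang and Mounce [6] show that the signal policy $P_0$ may fail to maximize capacity when queues are spatial. Our bound on steady states holds for every constant metering policy.

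With vertical queues there is no gap of the kind studied here. Cominetti, Correa and Olver [7] show that equilibria reach a steady state whenever the demand is at most the minimum cut.

With spillback, Sering and Vargas Koch [8] show that travel times can grow without bound below the minimum cut. Israel and Sering [9] obtain a price of anarchy linear in the number of unit-capacity links. These are the closest lower bounds known to us. They compare an equilibrium under a fixed junction rule with an optimal flow, whereas we compare the best steady equilibrium with another equilibrium. Persistent oscillations in LWR networks with fixed route proportions were found by Jin [10].

For non-decreasing latencies, Bonifaci, Harks and Schäfer [11] show that Stackelberg routing has unbounded inefficiency on general networks. Capacity reduction as a control for flows over time is studied by Bhaskar, Fleischer and Anshelevich [12].

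We use Newell's cumulative counts [13], and the description of dynamic equilibria by arrival times from Koch and Skutella [14], Cominetti, Correa and Larré [15], and [8]. Lemma 2 adapts the dual form of the classical potential argument of Beckmann, McGuire and Winsten [16].

## 3 The Model

### 3.1 Horizontal queueing networks

A network $G$ is an acyclic directed multigraph with $N$ links, an origin $o$ and a destination $z$. Every link lies on an $o$–$z$ path.

Each link $e$ has a triangular flux function, described by three positive numbers:

- the free-flow latency $a_e$, which is length divided by free-flow speed;
- the wave time $d_e$, which is length divided by congestion wave speed;
- the capacity $c_e$.

The *storage* of the link, which is length times jam density, is $b_e=c_e(a_e+d_e)$. The latency function of [1] is
$$l_e(x,0)=a_e\quad(0\le x\le c_e),\qquad l_e(x,1)=\frac{b_e}{x}-d_e\quad(0<x\le c_e).$$
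The largest flow compatible with latency $\Delta$ is therefore
$$h_e(\Delta)=\begin{cases}0&\Delta<a_e,\\ b_e/(\Delta+d_e)&\Delta\ge a_e.\end{cases}$$

A network is *$\kappa$-uniform* if $d_e=\kappa a_e$ for all $e$. Its roads can then be taken to differ only in length and width.

### 3.2 Nash equilibria and steady states

An *assignment* $(x,m)$ of demand $r$ consists of an $o$–$z$ flow $x\le c$ of value $r$ and congestion states $m_e\in\{0,1\}$, with $m_e=0$ whenever $x_e=0$. Its cost is $\sum_e x_el_e(x_e,m_e)$. It is a *Nash equilibrium* if every $o$–$z$ path in the support of $x$ has minimum latency.

A flow $s$ of value $\beta r$ *induces* $(x,m)$ if $x\ge s$ and every $o$–$z$ path in the support of $x-s$ has minimum latency. It is a *Stackelberg strategy* if it induces some assignment. Our bounds hold for every induced assignment, and in particular for the best one.

For node potentials $\pi$ and a link $e=(u,v)$, write $\Delta_e=\pi(v)-\pi(u)$.

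**Definition 1.** A *steady selfish flow* is an $o$–$z$ flow $x$ for which there are potentials with $x_e\le h_e(\Delta_e)$ on every link.

This is a relaxation: it also admits queues that fill only part of a link, and links that are closed.

**Lemma 1.** *The flow of a Nash equilibrium is a steady selfish flow. So is the non-compliant flow $x-s$ of any assignment induced by a Stackelberg strategy $s$.*

*Proof.* The first claim is the case $s=0$ of the second. Let $\pi(v)$ be the minimum latency from $o$ to $v$. If $x_e>s_e$, then $e$ lies on a shortest path, so $\Delta_e=l_e(x_e,m_e)$. In either congestion state, $x_e\le h_e(l_e(x_e,m_e))$. □

### 3.3 Dynamic equilibria

Let $U_e(\tau)$ and $V_e(\tau)$, for $\tau\in\mathbb R$, be the cumulative counts at the entrance and exit of link $e$. A *dynamic flow* of demand $r>0$ is a family of counts satisfying
$$U_e,V_e\text{ are non-decreasing and }c_e\text{-Lipschitz},\tag{1}$$
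$$V_e(\tau)\le U_e(\tau-a_e),\tag{2}$$
$$U_e(\tau)\le V_e(\tau-d_e)+b_e,\tag{3}$$
$$\sum_{e\text{ leaving }v}U_e(\tau)-\sum_{e\text{ entering }v}V_e(\tau)=\begin{cases}r\tau&v=o,\\0&v\ne o,z.\end{cases}\tag{4}$$

Conditions (1)–(3) are the LWR model in Newell's form [13]. The count at relative position $\xi\in[0,1]$ on the link is
$$\min\{U_e(\tau-\xi a_e),\;V_e(\tau-(1-\xi)d_e)+(1-\xi)b_e\},$$
and (2) and (3) say that it takes the prescribed values at both ends. Links are not required to discharge as fast as possible. This is the sense in which exits may be metered.

Under first-in-first-out order, a driver entering $e$ at time $\tau$ leaves at time
$$\varphi_e(\tau)=\inf\{\tau'\ge\tau+a_e: V_e(\tau')\ge U_e(\tau)\}.$$
The earliest arrival times of a driver departing at time $t$ are
$$\theta_o(t)=t,\qquad \theta_v(t)=\min_{e=(u,v)}\varphi_e(\theta_u(t)).$$

**Definition 2.** A dynamic flow is a *dynamic equilibrium* if all $\theta_v(t)$ are finite and
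$$U_e(\theta_u(t))=V_e(\theta_v(t))\qquad\text{for all }t\text{ and all }e=(u,v).\tag{5}$$
Its *travel time* is $\ell(t)=\theta_z(t)-t$. It is *periodic* if all flow rates have a common period.

Condition (5) is the standard cumulative form of the requirement that drivers use only quickest routes [8, 14, 15].

Every Nash equilibrium gives a dynamic equilibrium. Take $U_e(\tau)=x_e(\tau-\pi(u))$ and $V_e(\tau)=x_e(\tau-\pi(v))$, with $\pi$ as in Lemma 1.

Conversely, suppose a dynamic equilibrium has constant rates $x_e$. Then $\theta_v(t)=t+\pi(v)$ for some $\pi$. On a link with $x_e>0$, conditions (2), (3) and (5) give $\Delta_e\ge a_e$ and $x_e(\Delta_e+d_e)\le b_e$. Hence Definition 1 covers every time-invariant equilibrium of the dynamic model.

Let $R_{\rm NE}$, $R_{\rm st}$ and $R_{\rm dyn}$ be the suprema of the demands carried by Nash equilibria, steady selfish flows and dynamic equilibria, respectively. We have shown that $R_{\rm NE}\le R_{\rm st}$ and $R_{\rm NE}\le R_{\rm dyn}$.

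## 4 Upper Bounds

### 4.1 Parallel networks

On parallel links, every driver who departs during one journey is still on the road when that journey ends. Storage therefore limits a dynamic equilibrium almost as it limits a static one.

**Theorem 1.** *Suppose a parallel network has a dynamic equilibrium of demand $r$, and let $\bar\ell=\sup_t\ell(t)$. Then it has a Nash equilibrium of demand $r/2$ and latency at most $\bar\ell$. If $\ell$ is constant, the same holds with demand $r$.*

*Proof.* By (3) and (5),
$$U_e(t+\ell(t)+d_e)-U_e(t)\le b_e.\tag{6}$$
Together with (4), this gives $r\ell(t)\le\sum_e b_e$, so $\bar\ell$ is finite.

If $a_e>\bar\ell$, then (5) and (2) give $U_e(t)\le U_e(t+\bar\ell-a_e)$ for all $t$, so $U_e$ is constant. Counting departures during $[t,t+\ell(t)]$ now yields
$$r\ell(t)\le\sum_{e:\,a_e\le\bar\ell}\min\{c_e\ell(t),b_e\}.$$

Put $\mu_e=\min\{c_e,b_e/\bar\ell\}$ and $T=\sum_eh_e$. We have $\mu_e(\bar\ell+d_e)\le b_e+c_ed_e\le2b_e$. Letting $\ell(t)$ tend to $\bar\ell$, we obtain
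$$r\le\sum_{e:\,a_e\le\bar\ell}\mu_e\le2T(\bar\ell).$$
If $\ell$ is constant, (6) bounds the long-run rate of $U_e$ by $b_e/(\bar\ell+d_e)$, so $r\le T(\bar\ell)$.

It remains to find a Nash equilibrium of latency at most $\bar\ell$ for any demand $0<r'\le T(\bar\ell)$. We use the construction of [1]. The function $T$ is right-continuous and increases only by jumps at the points $a_e$. Thus the least $\ell'$ with $T(\ell')\ge r'$ is one of these points, and $\ell'\le\bar\ell$. Give each link with $a_e<\ell'$ the congested flow $h_e(\ell')$. These flows sum to $T(\ell'-)\le r'$, and the remainder fits in free flow on the links with $a_e=\ell'$. □

### 4.2 General networks

**Lemma 2.** *If some $o$–$z$ path $\Gamma$ has $c_e\ge r$ on all its links, then there is a Nash equilibrium of demand $r$.*

*Proof.* Let $X_e(\Delta)=\int_0^\Delta h_e$. Minimize
$$\Phi(\pi)=\sum_{e\notin\Gamma}X_e(\Delta_e)-r\pi(z)$$
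subject to $\pi(o)=0$ and $\Delta_e\le a_e$ for $e\in\Gamma$.

The constraints imply $\pi(z)\le a_\Gamma:=\sum_{e\in\Gamma}a_e$. Clipping all potentials to $[0,a_\Gamma]$ does not increase any positive part $\Delta_e^+$, and it does not decrease $\pi(z)$. Hence a minimizer exists.

Each $X_e$ is the sum of $c_e(\Delta-a_e)^+$ and a continuously differentiable concave function. Replace the concave terms by their tangents at the minimizer. The result is a convex piecewise linear function that dominates $\Phi$ and equals it at that point, so it has the same minimizer. Its optimality conditions give an $o$–$z$ flow $x\ge0$ of value $r$ such that:

- $x_e=0$ if $\Delta_e<a_e$;
- $x_e=h_e(\Delta_e)$ if $\Delta_e>a_e$;
- $x_e\le c_e$ if $\Delta_e=a_e$ and $e\notin\Gamma$.

On $\Gamma$, acyclicity gives $x_e\le r\le c_e$.

Set $m_e=1$ exactly when $\Delta_e>a_e$. Then $l_e(x_e,m_e)\ge\Delta_e$, with equality on the support of $x$. Every $o$–$z$ path has latency at least $\pi(z)$, and every used path has latency exactly $\pi(z)$. □

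**Theorem 2.** *On a network with $N$ links and maximum flow $F^*$,*
$$R_{\rm dyn}\le F^*\le N\,R_{\rm NE}.$$

*Proof.* By (1)–(3), $0\le U_e-V_e\le b_e$. Sum (4) over the origin side of a cut, divide by $\tau$, and let $\tau\to\infty$. This shows that $r$ is at most the capacity of the cut, which proves the first inequality.

Let $\omega$ be the largest bottleneck capacity of an $o$–$z$ path. The nodes reachable from $o$ through links of capacity greater than $\omega$ define a cut of capacity at most $N\omega$. By Lemma 2, $\omega\le R_{\rm NE}$. □

## 5 Constructing Periodic Equilibria

We describe an equilibrium by giving each node a clock. The value $\psi_v(\lambda)$ is the time at which drivers with label $\lambda$ pass node $v$, where labels increase with departure time. A clock that advances quickly spreads a group of drivers over a long time, which lets them pass through a narrow link.

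Consider a *core* network with origin $o'$ and destination $z'$. Some of its links are designated *wide* and have a common capacity $H$, to be chosen last. The other links are *ordinary*. The *completion* of the core adds two wide links $(o,o')$ and $(z',z)$, each of free-flow latency 1. Throughout, $d_e=\kappa a_e$ for a fixed $\kappa>0$.

**Definition 3.** A *schedule* with $J$ steps and period $P$ consists of the following data.

- Each core node has a continuous, strictly increasing clock $\psi_v:\mathbb R\to\mathbb R$. It is affine on each step $[j,j+1]$, $j\in\mathbb Z$, and satisfies $\psi_v(\lambda+J)=\psi_v(\lambda)+P$.
- Each step has an $o'$–$z'$ flow $f^j\ge0$, the volume sent in that step, with $f^{j+J}=f^j$.

For every core link $e=(u,v)$ we require:

**S1.** $\psi_v-\psi_u\ge a_e$ everywhere.

**S2.** If $e$ is ordinary and $f^j_e>0$, then $\psi_v-\psi_u=a_e$ throughout step $j$, and
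$$f^j_e<c_e\big(\psi_u(j+1)-\psi_u(j)\big).$$

The *rate* of the schedule is the total value of $f^0,\dots,f^{J-1}$, divided by $P$.

Scheduled traffic thus crosses ordinary links in free flow. An idle link must also have the delay that its clocks prescribe, since otherwise drivers would use it as a shortcut. A small additional flow supplies these delays.

**Lemma 3.** *Suppose a core has a schedule of rate $\rho>0$. For all sufficiently large $H$ and every $r\in(0,\rho]$, its completion has a periodic dynamic equilibrium of demand $r$. In this equilibrium, every $o$–$z$ path has the same travel time at every departure time.*

*Proof.* Fix an $o'$–$z'$ flow $g$ that is positive on all core links. In step $j$ send $f^j+\eta g$, where $\eta>0$ is small, and extend this flow over the two added links.

Let $F_e(\lambda)$ be the cumulative volume on $e$, affine on each step, with $F_e(0)=0$. Let $F$ be the cumulative volume on $(o,o')$, and put $r_0=F(J)/P>\rho$.

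Set $\psi_o=F/r_0$ and $\psi_z=\psi_o+\Lambda$. For a core node $v$, the difference $\psi_v-\psi_o$ is periodic and hence bounded. Add a large common constant to the core clocks, and then take $\Lambda$ large. This makes S1 hold on the two added links as well. Define
$$U_e=F_e\circ\psi_u^{-1},\qquad V_e=F_e\circ\psi_v^{-1}\qquad\text{for }e=(u,v).$$

*Conservation and equilibrium.* For each $\lambda$, the numbers $F_e(\lambda)$ are conserved at internal nodes, and $F=r_0\psi_o$. This gives (4) with demand $r_0$. Condition (2) follows from S1.

All counts are strictly increasing, so $\varphi_e(\psi_u(\lambda))=\psi_v(\lambda)$ on every link. A driver departing at time $\psi_o(\lambda)$ therefore reaches $v$ at time $\psi_v(\lambda)$, whichever path is taken. This gives (5), with travel time $\Lambda$. All rates have period $P$.

*Ordinary links.* The inequality in S2 is strict, and a period has finitely many steps. Hence (1) holds for small $\eta$.

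To verify (3), write $\tau=\psi_v(\lambda)+d_e$ and $\lambda'=\psi_u^{-1}(\tau)$. Then
$$U_e(\tau)-V_e(\tau-d_e)=F_e(\lambda')-F_e(\lambda).$$
We bound the scheduled and the additional parts of this volume separately.

By S2, scheduled traffic with label $\mu\in[\lambda,\lambda']$ enters $e$ at time
$$\psi_u(\mu)=\psi_v(\mu)-a_e\ge\psi_v(\lambda)-a_e.$$
It also enters no later than $\tau$. It thus enters within an interval of length $a_e+d_e$, at a rate bounded by a constant $c'_e<c_e$. Its volume is at most $c'_e(a_e+d_e)<b_e$.

The additional volume is $\eta g_e(\lambda'-\lambda)$. The difference $\lambda'-\lambda$ is a continuous periodic function of $\lambda$ that does not depend on $\eta$. Therefore (3) holds for small $\eta$.

*Wide links.* Fix such an $\eta$. The counts do not depend on $H$. Their slopes and the differences $U_e(\tau)-V_e(\tau-d_e)$ are bounded, so (1) and (3) hold for large $H$.

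Finally, multiplying all counts by $r/r_0$ preserves (1)–(3) and all arrival times. This gives an equilibrium of demand $r$. □

## 6 A Linear Gap

**Theorem 3.** *For every integer $K\ge2$, every $\varepsilon\in(0,1)$ and every $\kappa>0$, there is a $\kappa$-uniform network with $5K-2$ links and maximum flow $K$ such that:*

1. *every steady selfish flow has value at most $2+\varepsilon$;*
2. *there is a periodic dynamic equilibrium of demand $K-\varepsilon$ with constant travel time.*

We define the network and then prove the two claims in Lemmas 4 and 5.

### 6.1 A candidate network: the ladder

Set
$$q=\frac{K(3K+1)}{\varepsilon},\qquad D=\frac{2K(1+\kappa)}{\varepsilon},\qquad L=D+\frac{8q(1+\kappa)}{\varepsilon}.$$
The core has nodes $u_1,\dots,u_K$, $v_1,\dots,v_K$ and $y_1,\dots,y_{K-1}$. Its origin is $u_1$ and its destination is $v_K$. Its links are as follows.

| Link | Endpoints | Range | Free-flow latency | Capacity |
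|---|---|---|---|---|
| rail $k$ | $u_k\to u_{k+1}$ | $k<K$ | $L$ | wide |
| rung $k$ | $u_k\to v_k$ | $k\le K$ | $1$ | $1$ |
| express $k$ | $v_k\to v_{k+1}$ | $k<K$ | $2$ | $2q$ |
| gate $k$ | $v_k\to y_k$ | $k<K$ | $1$ | $1$ |
| bay $k$ | $y_k\to v_{k+1}$ | $k<K$ | $1$ | wide |

The *ladder* is the completion of this core, and it has $5K-2$ links. The rungs form a cut of capacity $K$. For $H\ge K$, the rails and express links can serve all rungs at once, so the maximum flow is $K$.

### 6.2 Steady states of the ladder

Two busy rungs transfer the long delay of the rail to the lower side of the ladder. Some express link between them is then jammed, and only its gate can carry appreciable flow.

**Lemma 4.** *For every $H$, every steady selfish flow on the ladder has value at most $2+\varepsilon$.*

*Proof.* The value is the sum of the rung flows. Call a rung *busy* if its flow exceeds $\varepsilon/(2K)$. The other rungs carry at most $\varepsilon/2$ in total, so the claim holds if at most one rung is busy.

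A rung has storage $1+\kappa$. If rung $k$ is busy, Definition 1 gives
$$1\le\pi(v_k)-\pi(u_k)\le D.\tag{7}$$

Let $i<j$ be the last two busy rungs. Flow reaches $u_j$ only along the rails, so $\pi(u_j)-\pi(u_i)\ge(j-i)L$. By (7),
$$\pi(v_j)-\pi(v_i)\ge(j-i)L-D\ge(j-i)(L-D).$$
Hence some $k$ with $i\le k<j$ satisfies $\pi(v_{k+1})-\pi(v_k)\ge L-D$. Express $k$ has storage $4q(1+\kappa)$, so its flow is at most
$$\frac{4q(1+\kappa)}{L-D}=\frac\varepsilon2.$$

All flow from rungs $1,\dots,k$ passes through express $k$ or gate $k$. These rungs therefore carry at most $1+\varepsilon/2$. Among rungs $k+1,\dots,K$, only rung $j$ is busy, so they also carry at most $1+\varepsilon/2$. □

### 6.3 A periodic equilibrium of the ladder

In the periodic solution, each bay collects the output of its own rung for most of a period. The bays then empty in quick succession, starting nearest the destination. Each batch crosses the downstream express links after their delays have disappeared, so no gate has to carry traffic from more than one batch.

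**Lemma 5.** *The core of the ladder has a schedule of rate at least $K-\varepsilon$.*

*Proof.* Write $\psi_v(\lambda)=L\lambda+p(v)$. The *offset* $p(v)$ will be a non-decreasing function of $\lambda$, affine on each step. Initially,
$$p(u_k)=kL,\qquad p(v_k)=kL+1.$$
At all times we keep $p(y_k)=p(v_k)+1$. Other offsets stay fixed unless a step says otherwise.

Put $Q=qL$. For $k=K,K-1,\dots,1$, in this order, perform two steps.

- **Serve $k$.** Increase $p(u_k)$ and $p(v_k)$ by $Q$. Send volume $Q$ along the rails to $u_k$ and across rung $k$. If $k<K$, continue through gate $k$, bay $k$ and express links $k+1,\dots,K-1$.
- **Align $k$.** Send nothing. Increase $p(v_k)$ by $(K-k)(L-2)$, so that
$$p(v_k)=Q+KL+1-2(K-k).\tag{8}$$

Finish with one more step.

- **Reset.** Send nothing. Raise every offset to its initial value plus $Q+KL$.

No offset decreases. There are $2K+1$ steps, and every clock advances by
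$$P=(2K+1)L+Q+KL=L(q+3K+1).$$
Extend the schedule periodically.

*Condition S1.* Before the reset, we check each type of link.

- On rail $k$, the offset difference starts at $L$, and $u_{k+1}$ receives its increase $Q$ before $u_k$ does. The difference is always at least $L$.
- On rung $k$, the difference is 1 until Align $k$, which does not decrease it.
- On a gate, the difference is always 1.
- The difference $p(v_{k+1})-p(v_k)$ starts at $L\ge2$. It grows while $v_{k+1}$ moves. It then decreases while $v_k$ moves, ending at 2 by (8). This gives S1 for express $k$ and bay $k$.

The reset interpolates linearly between two states that satisfy S1, so S1 holds during it too.

*Condition S2.* During Serve $k$, rung $k$ and gate $k$ (if present) have clock difference 1. Their clocks advance by $Q+L$, which exceeds the volume $Q$.

The nodes $v_{k+1},\dots,v_K$ have already been aligned. By (8), each express link used in this step has clock difference 2. Its clocks advance by $L$, and $Q<2qL$.

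The rate of the schedule is
$$\frac{KQ}{P}=K-\frac{K(3K+1)}{q+3K+1}\ge K-\varepsilon.\qquad\square$$

Lemmas 3, 4 and 5 prove Theorem 3. As $\varepsilon\to0$, the ratio $(K-\varepsilon)/(2+\varepsilon)$ tends to $K/2=(N+2)/10$. Together with Theorem 2, this gives the following.

**Corollary 1.** *Over networks with at most $N$ links, the suprema of $R_{\rm dyn}/R_{\rm NE}$ and of $R_{\rm dyn}/R_{\rm st}$ are both $\Theta(N)$. This remains true for $\kappa$-uniform networks and periodic equilibria with constant travel time.*

## 7 Series-Parallel Networks

Theorem 1 does not extend to series-parallel networks with any constant in place of 2. It is enough to take parallel routes and add short detours to each of them.

**Theorem 4.** *For every integer $n\ge2$ and every $\kappa>0$, there is a $\kappa$-uniform series-parallel network with $4n^2+n+2$ links and $R_{\rm st}\le3$ that has a periodic dynamic equilibrium of demand $n/8$ with constant travel time.*

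*Proof.* Put $L=6n^2(1+\kappa)$ and $B=L^n$. The core consists of $n$ routes in parallel.

Route $i$ begins with a *lead* link $(o',w_{i,0})$ of free-flow latency $L^i$ and capacity 1. It continues through $n$ *stages*. Stage $k$ joins $w_{i,k-1}$ to $w_{i,k}$, where $w_{i,n}=z'$, and has two parallel branches:

- an express link of free-flow latency 3 and capacity 1;
- a detour made of a wide link, a gate of capacity $1/n$, and another wide link, each of free-flow latency 1.

The completion is series-parallel and has $n(4n+1)+2$ links.

*Steady states.* Consider a nonzero steady selfish flow. Let $j$ be the largest index of a used route, and put $\ell=\pi(z')-\pi(o')$. Then $\ell\ge L^j$, and route $j$ carries at most 1. For a route $i<j$ there are two cases.

- If the potential difference on its lead is at least $\ell/2$, its flow is at most $2(1+\kappa)L^i/\ell\le2/n$.
- Otherwise, some stage has potential difference at least $\ell/(2n)\ge L/(2n)$. Its gate and express link together carry at most $1/n+6n(1+\kappa)/L=2/n$.

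The total flow is at most 3.

*A schedule.* Write $\psi_v(\lambda)=(2B/n)\lambda+p(v)$. The *early* offset of a node on route $i$ is its free-flow distance from $o'$ along that route. Its *late* offset is the early offset plus
$$\gamma_i=3B-L^i-3n.$$
We have $B\le\gamma_i\le3B$. The late offset of $z'$ is $3B$ on every route.

Initially $p(o')=0$, $p(z')=3B$, and all other nodes are early. For $k=n,\dots,1$, perform two steps on all routes simultaneously.

- **Serve $k$.** Move both ends of gate $k$ from early to late. Send volume $B/n$ along each route, using the detour in stage $k$ and the express link in every other stage.
- **Align $k$.** Move $w_{i,k-1}$ from early to late. Send nothing.

Finish with a reset that sends nothing and raises every offset to its initial value plus $3B$. Since $\gamma_i\le3B$, no offset decreases.

Before the reset, the tail of a link never moves before its head, so S1 holds. It holds during the reset by interpolation.

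During Serve $k$, the nodes $w_{i,0},\dots,w_{i,k-1}$ are early and $w_{i,k},\dots,w_{i,n}$ are late. Every ordinary link in use therefore has clock difference equal to its free-flow latency. On leads and express links, the clocks advance by $2B/n$, which exceeds the volume $B/n$. On the gate they advance by more than $B$, and its capacity is $1/n$. Thus S2 holds.

The volume sent per period is $nB$. The period is $(2n+1)(2B/n)+3B\le8B$. The rate is therefore at least $n/8$, and Lemma 3 applies. □

## 8 Stackelberg Routing

By Lemma 1, the bounds on steady selfish flows apply to the non-compliant drivers whatever the leader does. If there are too many of them, some must take a slow alternative road, and then all of them experience its latency.

Let $C_{\rm SO}$ be the minimum cost of an assignment of demand $r$. A dynamic equilibrium with constant travel time $\ell$ has cost $r\ell$ per unit time.

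**Theorem 5.** *Let $\beta\in[0,1)$, $M>1$ and $\kappa>0$. There are a $\kappa$-uniform network with $O(1/(1-\beta))$ links and a demand $r$ such that:*

1. *Stackelberg strategies with compliant fraction $\beta$ exist;*
2. *every assignment induced by such a strategy costs at least $M\,C_{\rm SO}$;*
3. *a periodic dynamic equilibrium of demand $r$, with no compliant drivers, costs at most $(1+1/M)\,C_{\rm SO}$ per unit time.*

*The same holds for a series-parallel network with $O(1/(1-\beta)^2)$ links.*

*Proof.* Take a network $G$ from Theorem 3, with $\varepsilon=1/2$, or from Theorem 4. Choose its size so that the demand $r$ of its periodic equilibrium satisfies
$$(1-\beta)r>3\ge R_{\rm st}(G).$$
This requires only the stated number of links. Let $\Lambda$ be the travel time of that equilibrium.

Place a link of capacity $r$ and free-flow latency $M\Lambda$ in series before $G$. Then add a bypass from the new origin to the destination, with capacity $r$ and free-flow latency
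$$A=\frac{M(M+1)\Lambda}{1-\beta}>(M+1)\Lambda.$$

Every path has free-flow latency at least $M\Lambda$. By Theorem 2, $G$ can carry a flow of value $r$. By Lemma 3, each path of $G$ has free-flow latency at most $\Lambda$. Therefore
$$rM\Lambda\le C_{\rm SO}\le r(M+1)\Lambda.\tag{9}$$

Lemma 2, applied to the bypass, gives a Nash equilibrium $(x,m)$ of demand $r$. The flow $s=\beta x$ induces it, which proves claim 1.

In any induced assignment, the non-compliant flow through $G$ is a steady selfish flow on $G$, by Lemma 1. Its value is at most 3, so some non-compliant drivers use the bypass. All non-compliant drivers then have latency at least $A$. By (9), the cost is at least
$$(1-\beta)rA=M\,r(M+1)\Lambda\ge M\,C_{\rm SO}.$$
This proves claim 2.

Finally, send the whole demand through the new series link in free flow. Run the periodic equilibrium of $G$, shifted in time by $M\Lambda$, and leave the bypass empty. The travel time is $(M+1)\Lambda<A$, so this is a dynamic equilibrium. By (9), its cost $r(M+1)\Lambda$ is at most $(1+1/M)C_{\rm SO}$, which proves claim 3. □
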